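\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[prop]{Example}
\newtheorem{prob}[prop]{Problem}

\title{The size and shape of the error in ordinal embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the space of configurations, up to similarity, having the same triplet comparisons as a given $\alpha$-dense subset of $[0,1]^d$. Ellenberg and Jain asked how large this space can be, and left open whether it is connected. For each $d\geq 2$ we show that every compact metric space is a limit of such spaces as $\alpha\to0$, after rescaling by a multiple of $\alpha^{-2}$, even if no comparison is a tie. For $d=2$ we show that the radius can be as large as $c\alpha^2\log(1/\alpha)$. For $d=1$ we show that it is at most $\alpha$, and that the constant is sharp.
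\end{abstract}

\section{Introduction}

In {\em ordinal embedding}, or {\em non-metric multidimensional scaling}, one tries to recover distinct points $x=(x_1,\ldots,x_n)$ of $\R^d$ from comparisons between their distances. We consider {\em triplet comparisons}, which are the signs of
\[
F(p;q,w)=|p-q|^2-|p-w|^2
\]
as $p,q,w$ range over the points. We call $p$ the {\em apex}, and we call the comparison a {\em tie} if $F=0$ and $q\neq w$. Two $n$-tuples are {\em weakly isotonic} if all their signs agree, zeros included. Write $P_x$ for the set of $y\in(\R^d)^n$ weakly isotonic to $x$, and $\calM_x$ for its quotient by the group of similarities. Thus $\calM_x$ is the ambiguity that remains once every triplet comparison is known.

Following Ellenberg and Jain \cite{ej}, we measure error by
\[
\rho(x,y)=\inf_A d_\infty(x,Ay),\qquad d_\infty(x,y)=\max_i|x_i-y_i|,
\]
where $A$ ranges over similarities. A subset of $[0,1]^d$ is {\em $\alpha$-dense} if its Hausdorff distance from the cube is at most $\alpha$. The worst-case convergence rate is
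\[
R_d(\alpha)=\sup\{\rho(x,y): x\subset[0,1]^d \text{ is $\alpha$-dense},\ y\in P_x\}.
\]
Implied constants may depend on $d$.

Consistency of ordinal embedding was proved by Kleindessner and von Luxburg \cite{kvl}. Arias-Castro \cite[Theorem 3, Remark 1]{ac} obtained the rate $O(\alpha)$ when all pairs of distances are compared, and stated the rate $O(\alpha^{1/2})$ for triplets in suitably regular domains. Ellenberg and Jain showed that $R_1(\alpha)$ is $O(\alpha\log(1/\alpha))$ and $\Omega_\eps(\alpha^{1+\eps})$. We begin by closing this gap.

\begin{prop}\label{pr:line}
We have $R_1(\alpha)\leq\alpha$, with equality when $1/(2\alpha)$ is an odd integer greater than $1$. In particular $R_1(\alpha)=\alpha-O(\alpha^2)$.
\end{prop}

For $d\geq2$ the lower bound in \cite{ej} has order $\alpha^{2d+\eps}$, and that paper asks whether the true rate improves with the dimension in this way. An elementary example already limits the improvement.

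\begin{exmp}\label{ex:grid}
Let $d\geq 2$, and take the points $(\sqrt{1-t}\,m_1,m_2,\ldots,m_d)/N$ with $m_i\in\{0,\ldots,N\}$. For each triple, $N^2F=F_0-tF_1$ with $F_0,F_1\in\Z$ and $|F_1|\leq N^2$. So no comparison changes for $0<t<N^{-2}$, while the proportions of the box change by an amount of order $N^{-2}$. Hence $R_d(\alpha)=\Omega(\alpha^2)$.
\end{exmp}

Our main results concern what can happen at this scale. On the line, the comparisons become linear conditions once the order of the points is fixed, so the ambiguity is convex. In higher dimensions, Ellenberg and Jain point out that it is not known whether $P_x$ is convex or connected. They also explain that a long spike, or a distant second component, could make numerical experiments underestimate the error. Their examples of such bad behavior are far from dense. We show that density places no restriction on the shape.

In the next two statements, $\lambda=\lambda(d,\alpha)$ is an explicit number asymptotic to $\alpha^2/(64d)$ as $\alpha\to0$, and $\|\cdot\|$ is the sup norm on $\R^k$.

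\begin{prop}\label{pr:ties}
Let $d\geq2$, and let $S\subset(0,1)^k$ be a nonempty set defined by finitely many polynomial equations and strict inequalities with integer coefficients. For all sufficiently small $\alpha$ there are an $\alpha$-dense $x\subset[0,1]^d$ with $O(\alpha^{-d})$ points and a map $\Phi:S\to P_x$ which induces a homeomorphism $S\to\calM_x$ and satisfies
\[
\rho(\Phi(s),\Phi(s'))=\lambda\|s-s'\|\qquad\text{for all } s,s'\in S.
\]
\end{prop}

These configurations have many ties. One might hope for better behavior when there are none, so that $P_x$ is open. The next result shows that the same shapes still occur approximately, although we no longer control the number of points.

\begin{prop}\label{pr:generic}
Let $d\geq2$, let $K\subset(0,1)^k$ be compact and nonempty, and let $\eta>0$. For all sufficiently small $\alpha$ there are an $\alpha$-dense $x\subset[0,1]^d$ with no ties and a continuous map $\Phi:K\to P_x$ such that
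\begin{itemize}
\item[(a)] $\bigl|\rho(\Phi(s),\Phi(s'))-\lambda\|s-s'\|\bigr|\leq\eta\lambda$ for all $s,s'\in K$;
\item[(b)] for every $y\in P_x$ there is $s\in K$ with $\rho(\Phi(s),y)\leq\eta\lambda$;
\item[(c)] if $K$ is a finite polyhedron, the induced map $K\to\calM_x$ has a left homotopy inverse.
\end{itemize}
\end{prop}

If $K$ has two points, $\calM_x$ falls into two pieces at distance of order $\alpha^2$, each as small as we like in comparison with that distance. This is the situation that could not be excluded in \cite[\S4]{ej}. If $K$ is a segment, $\calM_x$ is a needle. By (c), the homology of any finite complex occurs as a direct summand of the homology of some $\calM_x$. Finally, every finite metric space of diameter less than $1$ embeds isometrically in some $(0,1)^k$. So every compact metric space of diameter less than $1$ is a Gromov--Hausdorff limit of spaces $\lambda^{-1}\calM_x$, in the sense of (a) and (b).

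Statements of this kind go back to Mn\"ev's universality theorem for order types \cite{mnev,shor}; see also \cite{km} for linkages. The closest earlier result we know is due to Peters \cite{peters}, who showed that recognizing Euclidean preference rankings is complete for the existential theory of the reals. There one set of points ranks a different set, and there is no density condition. We borrow the encoding of arithmetic by addition and inversion from \cite{aam}, the use of variables with a very small range from \cite{ams}, and the removal of degeneracies by nearby auxiliary points from \cite{mnev,shor}. The additional work here is to keep every comparison with a dense set constant during a motion of size $\alpha^2$, and to control the metric as well as the topology.

One might now guess that $\alpha^2$ is the exact order of $R_d(\alpha)$ for all $d\geq 2$. In the plane this is false.

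\begin{prop}\label{pr:plane}
There is $c>0$ such that $R_2(\alpha)\geq c\alpha^2\log(1/\alpha)$ for all sufficiently small $\alpha$.
\end{prop}

Ellenberg and Jain proposed to obtain lower bounds from sets with no nearly isosceles triangles, and the grid version of that problem has since been studied in its own right \cite{cew,korsky}. However, if the distances from one point of an $\alpha$-dense set to the others differ pairwise by at least $\beta$, then $\beta=O(\alpha^d)$ by pigeonhole. So the bounds above are larger, for every $d\geq2$, than any margin by which the comparisons could all hold.

We prove Propositions \ref{pr:line}, \ref{pr:ties}, \ref{pr:generic} and \ref{pr:plane} in the next four sections, and close with the questions they leave open.

\section{The interval: proof of Proposition \ref{pr:line}}

The upper bound uses a reflection argument familiar from the study of functions with bounded second differences \cite{whitney}. As observed in \cite{ej}, triplet comparisons determine betweenness on a line, so we may assume that $x$ and $y$ are both increasing. Since $F(p;q,w)=(q-w)(q+w-2p)$, the numbers $x_l+x_e-2x_j$ and $y_l+y_e-2y_j$ have the same sign whenever $l\neq e$.

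Fix $i<k$. Let $B$ be the affine map with $By_i=x_i$ and $By_k=x_k$, and put $u_l=By_l-x_l$ for $i\leq l\leq k$. We claim that $|u_l|\leq2\alpha$. Suppose that the largest value $u_j$ is positive, and let $x_e$ be whichever of $x_i,x_k$ is nearer to $x_j$. Then $2x_j-x_e\in[x_i,x_k]$. Let $x_l$ be the least point with $x_l\geq2x_j-x_e$. Gaps have length at most $2\alpha$, so $x_l\leq2x_j-x_e+2\alpha$. We also have $By_l\geq2By_j-By_e$. Subtracting gives
\[
u_j\geq u_l\geq2u_j-2\alpha,
\]
so $u_j\leq2\alpha$. Reflecting both configurations gives the other half of the claim.

Given $i<j<k$, the map $B-u_j/2$ therefore has error at most $\alpha$ at all three indices. In other words, any three of the convex sets $\{(a,b)\in\R^2:|ay_l+b-x_l|\leq\alpha\}$ meet. By Helly's theorem they all meet. Every affine map of $\R$ is a limit of similarities, so $\rho(x,y)\leq\alpha$.

For the lower bound, let $M\geq2$ be even and consider
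\[
x(t)=(t,1,2,\ldots,M,M+t),\qquad 0<t<1.
\]
No expression $q+w-2p$ with $p$ between $q$ and $w$ changes sign as $t$ varies, because $t$ is never an integer and $M+2t$ is never an even integer. So all the $x(t)$ are weakly isotonic. Each is $\frac12$-dense in an interval of length $M+1$.

Suppose that $d_\infty(x(t),Ax(1-t))\leq E$. The affine function $z-Az$ is at least $1-2t-E$ at both ends of $x(1-t)$, and is at most $E$ at $z=1$. Hence $E\geq\frac12-t$. Rescaling and letting $t\to0$ gives $R_1(\alpha)=\alpha$ for $\alpha=1/(2M+2)$. The last assertion follows because $R_1$ is monotone. \qed

\section{Examples with ties: proof of Proposition \ref{pr:ties}}\label{s:ties}

The configuration will be a rigid grid together with a bounded number of further points. Some of these slide along a line, and their displacements carry out a computation. We include $s_i>0$ and $1-s_i>0$ among the conditions defining $S$. Write $S^+\subset[0,1]^k$ for the set obtained by making all the inequalities weak.

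\subsection*{The computation}

Let $t=(t_0,\ldots,t_k)$. We build a list of rational functions of $t$, called {\em variables}, with repetitions allowed. We also build a list of triples $(a,b,c)$ of variables, called {\em gates}. The first variables are $0,t_0,\ldots,t_k$. There are three kinds of gate.
\begin{itemize}
\item In a {\em linear} gate, one entry is a new variable, defined by $a+c=2b$.
\item In an {\em inverting} gate, $a$ is an old nonzero variable, and $b,c$ are new variables defined by $a+c=2b$ and $(1+a)(1-c)=1$. Thus $c=a/(1+a)$.
\item In a {\em test} gate, all entries are old and no relation is required.
\end{itemize}
Linear gates give negatives, halves, doubles and averages. Call a variable {\em tame} if it vanishes at the origin, is $1$-Lipschitz for the sup norm near the origin, and is either identically zero or of one strict sign on $(0,r)^{k+1}$ for some $r>0$. The Lipschitz condition is automatic for variables vanishing to second order.

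Let $g$ be positive and tame, and put $u=g/2$. Inverting gates applied to $u$ and $-u$ give $u/(1+u)$ and $-u/(1-u)$. The negative of their average is $u^2/(1-u^2)$, and an inverting gate applied to this gives $u^2$. Doubling twice gives $g^2$. Each variable introduced along the way is a nonzero rational function of $g$ which vanishes at $0$ and has derivative at most $\frac12$ in absolute value there, so it is tame. The identity
\[
gh=2\Bigl(\frac{g+h}{2}\Bigr)^2-\frac{g^2+h^2}{2}
\]
now gives products of positive tame variables. Averaging and doubling gives sums of such products. So every homogeneous polynomial of degree at least $2$ with nonnegative integer coefficients can be reached through tame variables.

For each polynomial $f$ in the definition of $S$, choose $e\geq\max(2,\deg f)$ and write
\[
t_0^e\,f(t_1/t_0,\ldots,t_k/t_0)=f^+-f^-,
\]
where $f^+$ and $f^-$ have nonnegative coefficients. Compute both, and add the test gate $(f^+,f^-,f^-)$. For this gate, $a+c-2b=f^+-f^-$.

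We make two more additions, using linear gates. For each $i\geq1$ we append $-t_i$ and then a second copy of $t_i$. We also append $2t_0,4t_0,\ldots,2^{10}t_0$. These last ten are the only variables which are not tame.

\subsection*{The configuration}

Let $N$ be large in terms of the lists just built. For $s\in[0,1]^k$ we evaluate all variables at
\[
t=(\eps,\eps s_1,\ldots,\eps s_k),\qquad\text{where}\quad 2^{10}\eps=\frac{1}{3\lfloor N/6\rfloor}.
\]
Tame variables then have size at most $\eps$, and $5N\eps<1/36$.

Number the variables in order, and then the gates, by $j=1,2,\ldots$, and put $M_j=100^j$. By the {\em axis} we mean the first coordinate axis, and we write $[u]$ for its point $(u+\frac13,0,\ldots,0)$. The configuration $\Phi(s)$ consists of the following points.
\begin{itemize}
\item The grid $\{-N,\ldots,N\}^d$.
\item For the variable $g$ with number $j$, the {\em node} $[M_j+g]$.
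\item For the gate $(a,b,c)$ with number $j$, the three {\em gate points} $[M_j-1-a]$, $[M_j-b]$, $[M_j+1-c]$. If the gate is inverting we also include $o_j=[M_j]+e_2$.
\item For each gate point, a {\em pivot} halfway between it and the node of the variable it carries.
\end{itemize}
Nodes and gate points are called {\em sliders}. The other points, pivots included, do not depend on $t$. We say that the configuration is {\em at rest} when $t=0$. A slider at rest is at $[\mu]$ for an integer $\mu$, its {\em address}, which is within $1$ of some $M_j$. A pivot is at $[\mu]$ with $2\mu$ within $1$ of $M_i+M_j$ for some $i\neq j$. In particular the points are distinct.

If $q,p,w$ are the three points of a gate from left to right, then
\begin{equation}\label{eq:gate}
F(p;q,w)=|w-q|\,(a+c-2b).
\end{equation}
When $a+c=2b$, we also have
\begin{equation}\label{eq:inv}
F(p;q,o_j)=F(p;w,o_j)=(1+a)(1-c)-1.
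\end{equation}

\begin{lem}\label{le:constant}
The configurations $\Phi(s)$, $s\in S$, are weakly isotonic to each other.
\end{lem}

\begin{proof}
Consider a triple of distinct points containing at least one slider.

{\em Exactly one slider.} Let it carry the variable $g$. We may assume that $g$ depends on $s$, so $g$ is tame and has one strict sign on $S$. At rest all coordinates lie in $\frac16\Z$, so $F$ has a value $F_0\in\frac1{36}\Z$. The difference $F-F_0$ is $\kappa g$ if the slider is the apex, and $\pm g(\kappa+g)$ otherwise, where $\kappa\in\frac13\Z$ is a constant with $|\kappa|\leq4N$. This difference has constant sign on $S$ and has size at most $5N\eps<1/36$. So the sign of $F$ is constant, whether or not $F_0=0$.

{\em Two sliders $p,q$ and a grid point $z$.} We have $F(z;p,q)=(p_1-q_1)(p_1+q_1-2z_1)$. At rest the first factor is a nonzero integer and the second lies in $\frac23+\Z$, so neither changes sign. Now take $p$ as the apex. At rest $|p-q|^2$ is an integer bounded independently of $N$, while $|p-z|^2\in\frac19+\frac13\Z$. So $|p-q|$ and $|p-z|$ differ by at least a positive constant independent of $N$ and $z$. Sliders move by $O(1/N)$, so the sign does not change.

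{\em At least two sliders and no grid point.} The rest positions of these triples do not depend on $N$, so we need only consider those tied at rest. When the two points being compared lie on the axis, a tie is an arithmetic progression of first coordinates. Such a progression forces the corresponding exact relation among the $M_j$, since these are multiples of $100$. We can then compare digits in base $100$. The cases are as follows.
\begin{itemize}
\item Three sliders give $M_i+M_l=2M_j$, so they are the points of one gate. By \eqref{eq:gate} the sign is constant on $S$.
\item A pivot at the apex gives $M_{i'}+M_{j'}=M_i+M_j$. So one slider is the pivot's own node, and the other is then its own gate point. Here $F$ is identically zero.
\item A pivot not at the apex gives $4M_{i'}=2M_{j'}+M_i+M_j$ with $i\neq j$, which is impossible.
\item If $o_j$ is the apex, the sliders are the outer points of gate $j$. The sign of $F$ is determined by that of $a+c=2b$, and $b$ is tame.
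\item If $o_j$ occurs but is not the apex, the addresses satisfy $(\mu-\mu')^2=(\mu-M_j)^2+1$. So $\mu=M_j$ and $\mu'=M_j\pm1$, and $F$ is identically zero by \eqref{eq:inv}.\qedhere
\end{itemize}
\end{proof}

Let $x$ be any one of the $\Phi(s)$ with $s\in S$. Say that a tuple $y$, whose points need not be distinct, {\em respects} $x$ if $F\leq0$ holds in $y$ for every triple for which it holds in $x$. In particular, ties of $x$ are ties of $y$.

\begin{lem}\label{le:rigid}
If $y$ respects $x$ and its points do not all coincide, then $y$ is similar to $\Phi(s)$ for some $s\in S^+$. If $y\in P_x$, then $s\in S$.
\end{lem}

\begin{proof}
Write $y(p)$ for the point of $y$ corresponding to $p$. The ties show that all unit edges of the grid have the same length in $y$. If this length were zero, the grid would collapse to a point. So would everything else, since every other point of $x$ is nearer to the origin than a corner of the grid is. We may therefore take the length to be $1$. Distinct grid points then have images at distance at least $1$.

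At an interior grid point $z$, put $a_i^\pm=y(z\pm e_i)-y(z)$ and $b_i=a_i^+-a_i^-\neq0$. For $j\neq i$ the ties $(z\pm e_j;z+e_i,z-e_i)$ give $\ip{a_j^\pm}{b_i}=0$. So the $b_i$ form an orthogonal basis of $\R^d$, and $a_j^+=-a_j^-$ is parallel to $b_j$. A unit square with interior vertices thus maps to a closed quadrilateral with consecutive sides $u_1,\ldots,u_4$ orthogonal. The vector $u_1+u_3=-(u_2+u_4)$ is orthogonal to itself, so the quadrilateral is a parallelogram. It follows that $a_i^+$ does not depend on $z$. After a similarity, $y$ fixes the interior of the grid.

Let $p$ be a boundary grid point. Whenever $z$ and $2z-p$ are interior, the tie $(z;p,2z-p)$ gives $|y(p)-z|=|p-z|$. Such $z$ affinely span $\R^d$, so $y(p)=p$.

For $j\geq2$, each remaining point has integer $j$th coordinate and is equidistant from a pair of grid points $z\pm e_j$. So only first coordinates can change. Further, a point $(m+a/b,h,0,\ldots,0)$ with $m,h,a,b\in\Z$ and $0\leq a<b$ is equidistant from
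\begin{equation}\label{eq:pin}
(m+b,\,h+a+1,\,0,\ldots,0)\quad\text{and}\quad(m-b,\,h+a-1,\,0,\ldots,0).
\end{equation}
For the points of our configuration these are grid points as long as $b\leq N/2$, and the tie then fixes the first coordinate too. This applies to the pivots, to the $o_j$, and to the nodes of $0$ and $2^{10}t_0$.

A slider with address $\mu$ is nearer to $\mu e_1$ than to $(\mu+1)e_1$, and nearer to $(\mu+1)e_1$ than to $(\mu-1)e_1$. So its first coordinate in $y$ lies in $[\mu,\mu+\frac12]$, and the sliders remain distinct and in order. Assign to each variable the displacement from rest of its node in $y$. The ties at the pivots force each gate point to have the opposite displacement. By \eqref{eq:gate} and \eqref{eq:inv}, the assigned values satisfy the relations of all linear and inverting gates. They are therefore the values of the variables at some $t$, and $t_0=\eps$. Put $s_i=t_i/\eps$. By \eqref{eq:gate}, the test gates give $s\in S^+$, and they give $s\in S$ if $y\in P_x$.
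\end{proof}

We can now finish the proof. If $p_i$ is the first node of $t_i$ and $\mu_i$ is its address, put
\begin{equation}\label{eq:psi}
\Psi(y)_i=\frac1\eps\left(\frac{|y(p_i)-y(0)|}{|y(e_1)-y(0)|}-\mu_i-\frac13\right),\qquad 1\leq i\leq k.
\end{equation}
The map $\Psi$ is continuous and invariant under similarities, and $\Psi(\Phi(s))=s$. By the two lemmas, $\Phi$ induces a homeomorphism $S\to\calM_x$.

Tameness gives $d_\infty(\Phi(s),\Phi(s'))\leq\eps\|s-s'\|$ for all $s,s'\in[0,1]^k$. Conversely, let $A$ be a similarity and put $\gamma=\eps(s_i-s_i')$. The nodes of $t_i,-t_i,t_i$ occur in that order along the axis. At these nodes, the first coordinates of $\Phi(s)-A\Phi(s')$ are
\[
\gamma+L_1,\qquad-\gamma+L_2,\qquad\gamma+L_3,
\]
where $L_1,L_2,L_3$ are the values of the affine function $(z-Az)_1$ at the three nodes of $\Phi(s')$. Since $L_2$ lies between $L_1$ and $L_3$, one of the three numbers has size at least $|\gamma|$. Hence $\rho(\Phi(s),\Phi(s'))=\eps\|s-s'\|$.

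Finally, take $N=\lfloor\sqrt d/(4\alpha)\rfloor+1$ and rescale $[-N,N]^d$ to $[0,1]^d$. The Hausdorff distance from the cube is at most $\sqrt d/(4N)<\alpha$. The proposition follows with $\lambda=\eps/(2N)\sim\alpha^2/(64d)$. \qed

\section{Examples without ties: proof of Proposition \ref{pr:generic}}

We may assume that $\eta$ is small, and it is enough to prove (a) and (b) with a fixed multiple of $\eta$. By Weierstrass approximation there is a polynomial $f$ with integer coefficients such that $S=\{s\in(0,1)^k:f(s)>0\}$ contains $K$, and every point of $S^+$ is within $\eta$ of $K$.

Apply the construction of Section \ref{s:ties} to $S$, with one addition. Choose $J\geq 1$ with $2^{-J}\leq\eta$, and append the tame variables $-2^{-J}t_0$ and $-2^{-J-1}t_0$ by negating and halving. We call their two nodes the {\em leaders}, and put $\zeta=2^{-J}\eps$. We fix $N$ as before, and work in the coordinates used before rescaling.

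Let $v=(1,\theta,\ldots,\theta^{d-1})$. For small $\theta>0$, and any two distinct points $p,q$ of $\Phi(s)$, the sign of $\ip{p-q}{v}$ is nonzero and independent of $s\in K$. It equals the sign of $p_1-q_1$ when $p_1\neq q_1$. This is clear if neither point is a slider. If one of them is, then $p_1-q_1$ has one strict sign on the compact set $K$. Indeed, it vanishes at rest only for $o_j$ and the middle point of gate $j$, and there it is $\pm b$ for a nonzero tame variable $b$.

Rank the points in the following order: the leaders; the grid points off the axis; the grid points on the axis; the pivots and the $o_j$; the other sliders. Given $r\geq3$, replace each point $p$ by $r+1$ {\em copies} $p^0,\ldots,p^r$. List the copies by writing $p^r,p^{r-1},\ldots,p^1$ for each $p$ in order of rank, and then all the $p^0$. If a copy of $p$ is $e$th in this list, place it at $p+\tau v$, where $\tau=-\sigma^e$ for $p^1$ and $\tau=\sigma^e$ for the other copies. Call the result $\Phi_r(s)$.

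\begin{lem}\label{le:copies}
For each $r$ and all sufficiently small $\sigma>0$, the configurations $\Phi_r(s)$, $s\in K$, have no ties and are weakly isotonic to each other.
\end{lem}

\begin{proof}
Consider $F(p+\tau v;q+\tau'v,w+\tau''v)$ for three distinct copies. If $F(p;q,w)\neq0$, the sign is that of $F(p;q,w)$, by Lemma \ref{le:constant} and compactness. If $q=w$, the value is
\[
(\tau'-\tau'')\bigl(2\ip{q-p}{v}+(\tau'+\tau''-2\tau)|v|^2\bigr),
\]
which has a constant nonzero sign whether or not $p=q$. If $p,q,w$ are distinct and tied, the value is
\[
2\tau\ip{w-q}{v}+2\tau'\ip{q-p}{v}-2\tau''\ip{w-p}{v}+O(\tau^2+\tau'^2+\tau''^2).
\]
The three coefficients have constant signs and are bounded away from zero on $K$. So the term belonging to the earliest of the three copies determines the sign.
\end{proof}

The last case has the following consequence.
\begin{itemize}
\item[($*$)] Take copies of three distinct tied points, and suppose that the earliest of them in the list is $q^1$. Then replacing $q^1$ by $q^2$ reverses the comparison.
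\end{itemize}
Choose $\sigma=\sigma_r$ as in Lemma \ref{le:copies}, with $\sigma_r\to0$, and let $x_r$ be one of the $\Phi_r(s)$, $s\in K$.

\begin{lem}\label{le:limit}
Let $y_r\in P_{x_r}$ for a sequence of $r$ tending to infinity. After passing to a subsequence and applying similarities, there is $s\in S^+$ such that, for each point $p$ of $\Phi(s)$,
\[
y_r(p^0)\to p\qquad\text{and}\qquad\limsup_{r\to\infty}\max_l|y_r(p^l)-p|\leq3\zeta.
\]
\end{lem}

\begin{proof}
Normalize so that the points $y_r(p^0)$ have diameter $1$ and include the origin. Every copy of $p$ is nearer to $p^0$ than any other $q^0$ is, so $|y_r(p^l)-y_r(p^0)|\leq1$. For $3\leq l<l'$ and $i=1,2$, the comparisons of $x_r$ give
\[
|y_r(p^l)-y_r(p^{l'})|>|y_r(p^l)-y_r(p^0)|>|y_r(p^i)-y_r(p^0)|.
\]
Among $r-2$ points of a unit ball, some two are $O(r^{-1/d})$ apart. So $y_r(p^1)$ and $y_r(p^2)$ are within $O(r^{-1/d})$ of $y_r(p^0)$.

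Pass to a subsequence along which all the $y_r(p^0)$ converge. The strict comparisons of $x$ hold weakly in the limit. By ($*$), the ties of $x$ hold exactly in the limit. So Lemma \ref{le:rigid} applies, and after a similarity the limit is $\Phi(s)$ with $s\in S^+$.

Fix $p$, and let $p'$ be any limit point of a sequence $y_r(p^{l_r})$ with $l_r\geq3$. It remains to show that $|p'-p|\leq3\zeta$. Taking limits as before gives three facts.
\begin{itemize}
\item[(i)] The strict comparisons of $x$ hold weakly in $\Phi(s)$ with $p'$ in place of $p$.
\item[(ii)] Each tie of $x$ involving $p$ and a point ranked before $p$ holds in $\Phi(s)$ with $p'$ in place of $p$. This follows from ($*$), taking $q$ to be that earlier point and using the copy $w^0$ of the third point.
\item[(iii)] The affine function $\ell(z)=|z-p'|^2-|z-p|^2$ is nonnegative at grid points with $z_1<p_1$, and nonpositive at grid points with $z_1>p_1$. This comes from the comparisons $(z^0;p^{l_r},p^0)$.
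\end{itemize}

Suppose that $p$ is a leader with address $\mu$, and put $\xi=p'-p$. Applying (iii) at $\mu e_1$ and at the points $(\mu+1,\pm1,\ldots,\pm1)$ gives $\xi_1\geq|\xi_2|+\cdots+|\xi_d|$. By \eqref{eq:pin}, the point $[\mu]$ is equidistant from $(\mu-3)e_1$ and $(\mu+3)e_1+2e_2$. The leader lies to the left of $[\mu]$, at a positive distance of at most $\zeta$, so it is strictly nearer to the first of these points. Now (i) gives $3\xi_1+\xi_2\leq3\zeta$. Hence $|\xi|\leq2\xi_1\leq3\zeta$.

In all other cases we show that $p'=p$. Let $p$ be a grid point off the axis. Each leader is equidistant from $p$ and $(p_1,-p_2,\ldots,-p_d)$. By (ii), $\ell$ vanishes at both leaders, and hence on the axis. By (iii), $\ell$ has one weak sign on a slice $\{z_1=c\}$ of the grid with $c\neq p_1$. It vanishes at the center of that slice, so it vanishes on the whole slice. Thus $\ell=0$ and $p'=p$.

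Let $p=me_1$ be a grid point on the axis. It is equidistant from $e_j$ and $-e_j$ for $j\geq2$. It is also equidistant from $(m\pm1)e_1+2e_2$ and $(m\pm2)e_1+e_2$, which lie in the grid for at least one choice of sign. These ties determine $p'$, by (ii).

A pivot or a point $o_j$ is determined by its ties with grid points, as in Lemma \ref{le:rigid}. Finally, if $p$ is any other slider, with address $\mu$, then (i) and (ii) place $p'$ on the axis with first coordinate in $[\mu,\mu+\frac12]$. Every slider has a pivot, and by (ii) its distance to that pivot is unchanged. So $p'=p$.
\end{proof}

Define $\Psi$ by \eqref{eq:psi}, using the copies $p^0$. Lemma \ref{le:limit} shows, by contradiction, that the following holds once $r$ is large. For every $y\in P_{x_r}$ there are $s\in S^+$ and a similarity $A$ such that $\|\Psi(y)-s\|\leq\eta$, and every point of $Ay$ is within $4\zeta$ of the point of $\Phi(s)$ that it copies. Choose $s'\in K$ within $\eta$ of $s$. Then
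\[
\rho(\Phi_r(s'),y)\leq\eta\eps+4\zeta+|v|\sigma_r\leq6\eta\eps
\]
for large $r$, which gives (b).

For (a), the identity map shows that $\rho(\Phi_r(s),\Phi_r(s'))\leq\eps\|s-s'\|$. A similarity $A$ which does at least as well has ratio at most $2$. For such $A$,
\[
d_\infty(\Phi_r(s),A\Phi_r(s'))\geq d_\infty(\Phi(s),A\Phi(s'))-3|v|\sigma_r\geq\eps\|s-s'\|-3|v|\sigma_r.
\]

If $K$ is a polyhedron and $\eta$ is small, there is a retraction $\pi$ of the closed $2\eta$-neighborhood of $K$ onto $K$. Then $\pi\Psi$ is a continuous map $\calM_{x_r}\to K$. For large $r$ the map $\Psi\Phi_r$ is within $\eta$ of the identity on $K$. Applying $\pi$ to the straight-line homotopy proves (c).

Finally, rescale as in Section \ref{s:ties}, and shrink by a further factor $1-O(\sigma_r)$ so that $x_r$ lies in the cube. The Hausdorff distance was strictly less than $\alpha$, so $x_r$ is $\alpha$-dense for large $r$. \qed

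\section{The square: proof of Proposition \ref{pr:plane}}

Here a single point moves, near a corner of the square. We choose the other points by a random greedy process, so that no circle centered at one of them and passing through another comes near that corner. The logarithm has the same origin as those in \cite{aks,kps}, and the reweighting in the next lemma follows Johansson \cite{johansson}.

We use Freedman's inequality \cite{freedman} in the following form. Suppose that a martingale has increments of size at most $b$, and that their conditional variances always sum to at most $V$. Then the probability that it ever moves by $u$ or more from its starting value is at most $2\exp(-u^2/(2V+2bu))$.

\begin{lem}\label{le:greedy}
Let $m$ be sufficiently large, and put $D=\frac1{200}\log m$ and $\gamma=m^{-1/10}$. Consider an $n$-partite graph with parts $V_1,\ldots,V_n$ of size $m$, where $n\leq m$. Write $B(q)$ for the set of neighbors of $q$ in earlier parts. Suppose that
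\begin{itemize}
\item[(1)] $|B(q)|\leq Dm$ for every vertex $q$;
\item[(2)] every vertex has at most $\gamma m$ neighbors in each part;
\item[(3)] if $p$ is in an earlier part than $q$, then $p$ has at most $\gamma m$ neighbors in $B(q)$.
\end{itemize}
Then there is an independent set with one vertex in each part.
\end{lem}

\begin{proof}
Give each vertex the weight $\omega_0=1/m$. At step $i$, choose $p_i\in V_i$ with probability proportional to $\omega_{i-1}$. For $q$ in a later part, let $\pi_i(q)$ be the conditional probability that $p_i$ is adjacent to $q$. Put $\omega_i(q)=0$ if it is adjacent, and $\omega_i(q)=\omega_{i-1}(q)/(1-\pi_i(q))$ if it is not. Leave all other weights unchanged. Each weight is a martingale, and the chosen vertices are pairwise nonadjacent.

Let $T$ range over the sets $V_j$ and $B(q)$. Stop the process as soon as $|\omega_i(T)-\omega_0(T)|>\frac12$ for some $T$. It is enough to show that the process is well defined until it stops, and that with positive probability it never stops.

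Put $W=e^{4D+2}$. We claim by induction that all weights are at most $W/m$. If step $i$ is carried out, then $\omega_{i-1}(V_i)\geq\frac12$, so (2) gives $\pi_i(q)\leq2W\gamma\leq\frac12$. The weights on $V_l$ do not change after time $l-1$. So for $q$ in a part later than $V_i$,
\begin{equation}\label{eq:sum}
\sum_{l\leq i}\pi_l(q)\leq2\,\omega_{i-1}(B(q))\leq2D+1.
\end{equation}
Since $(1-u)^{-1}\leq e^{2u}$ for $0\leq u\leq\frac12$, we get $\omega_i(q)\leq W/m$, as claimed.

For a given $T$, let $Y_i$ be the sum of $\omega_{i-1}(q)/(1-\pi_i(q))$ over the neighbors $q\in T$ of $p_i$ in later parts. Then $\omega_i(T)-\omega_{i-1}(T)=\mathbb E_{i-1}Y_i-Y_i$, where $\mathbb E_{i-1}$ denotes conditional expectation. By (2) or (3) we have $0\leq Y_i\leq2W\gamma$. By \eqref{eq:sum} and $|T|\leq Dm$, we have $\sum_i\mathbb E_{i-1}Y_i\leq2WD(2D+1)$. So the conditional variances sum to at most
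\[
4W^2\gamma D(2D+1)\leq m^{-1/20},
\]
and the increments are also at most $m^{-1/20}$. By Freedman's inequality, $T$ stops the process with probability at most $2\exp(-m^{1/20}/12)$. There are at most $2m^2$ sets $T$, so the lemma follows.
\end{proof}

Let $N$ be a large even integer. Put $h=1/N$ and $\delta=c_0h^2\log N$, where $c_0>0$ is a small absolute constant. The parts of our graph are the sets
\[
h^2\Z^2\cap\bigl([2ih,(2i+1)h)\times[2jh,(2j+1)h)\bigr),\qquad1\leq i,j<N/2,
\]
ordered by $i^2+j^2$, with equal values in any order. Each has $m=N^2$ points. If $p$ is in an earlier part than $q$, then $|p|\leq2|q|$ and $|p-q|\geq h$. Join two points $p,q$ of different parts when $|p-q|$ is within $\delta$ of $|p|$ or of $|q|$.

Write $C_p$ for the circle with center $p$ through the origin, and $L_p$ for the perpendicular bisector of $0$ and $p$. Suppose that $|p-q|$ is within $\delta$ of $|p|$. Then $q$ is within $\delta$ of $C_p$, and
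\[
\bigl||q|^2-2\ip{p}{q}\bigr|\leq3\delta|p|.
\]
So $p$ is within $\frac32\delta|p|/|q|$ of $L_q$. All coordinates are at least $2h$, so $\ip{p}{q}\geq2h|p|$; this is where we use the corner. It follows that $|q|^2\geq h|p|$, and hence $|p|/|q|\leq2h^{-1/2}$. We conclude that
\begin{itemize}
\item every neighbor of $q$ in an earlier part is within $3\delta$ of $C_q\cup L_q$;
\item every neighbor of $q$ is within $\Delta=3\delta h^{-1/2}$ of $C_q\cup L_q$.
\end{itemize}

For $u\geq h^2$, the number of points of $h^2\Z^2$ within $u$ of an arc of length $\ell$ is $O(u(\ell+u)h^{-4})$. So $|B(q)|=O(\delta h^{-4})=O(c_0m\log m)$, which gives (1) when $c_0$ is small. The number of neighbors of a vertex in one part is $O(\Delta h^{-3})=O(m^{3/4}\log m)$, which gives (2).

For (3), a neighbor of $p$ in $B(q)$ is within $3\delta$ of a point $z\in C_q\cup L_q$ which has $|z|\leq2$ and is within $2\Delta$ of $C_p\cup L_p$. We claim that these $z$ form $O(1)$ arcs of length $O(\sqrt{\Delta/h})$.
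\begin{itemize}
\item A line and a circle of bounded radius stay within distance $u$ of each other along at most two arcs, of length $O(\sqrt u)$. This deals with the pairs $(C_q,L_p)$ and $(L_q,C_p)$.
\item If $z\in C_q$ is within $2\Delta$ of $C_p$, subtracting the equations of the circles gives $\ip{p-q}{z}=O(\Delta)$. So $z$ is within $O(\Delta/h)$ of a fixed line, and the previous observation applies.
\item If a segment of $L_q$ of length $\ell$ in the disc $|z|\leq2$ is within $2\Delta$ of $L_p$, the two lines make an angle $O(\Delta/\ell)$. The reflections of the origin in them are then $O(\Delta/\ell)$ apart. These reflections are $p$ and $q$, so $\ell=O(\Delta/h)$.
\end{itemize}
The number of neighbors in question is therefore $O(\delta h^{-4}\sqrt{\Delta/h})=O(m^{7/8}\log^{3/2}m)$, which gives (3).

Take the independent set supplied by Lemma \ref{le:greedy}. Put $\delta'=\delta/10$, and move each point radially by at most $\delta'$ so that its norm is a multiple of $\delta'$. The resulting set $X$ is $5h$-dense in the square, and
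\[
\bigl||p-q|-|p|\bigr|>7\delta'\qquad\text{for all distinct }p,q\in X.
\]
Let $x(t)$ consist of $X$ and the point $w=(t,0)$, where $0<t<\delta'/2$. The last display shows that the sign of $F(p;q,w)$ does not depend on $t$. If $|p|\neq|q|$, these norms differ by more than $2t$, so the sign of $F(w;p,q)$ does not depend on $t$ either. If $|p|=|q|$, then $F(w;p,q)=2t(q_1-p_1)$, and the same is true. So all the $x(t)$ are weakly isotonic.

Suppose that $d_\infty(x(\delta'/8),Ax(3\delta'/8))\leq E$. Then $A$ moves three points of $X$, near three corners of the square, by at most $E$. Being affine, it moves every point of the square by $O(E)$. Looking at $w$, we find that $\delta'/4=O(E)$. So $R_2(5/N)=\Omega(N^{-2}\log N)$, and the proposition follows by monotonicity. \qed

\section{Remaining questions}

We have not determined $R_d(\alpha)$ for any $d\geq2$. The argument of the last section is special to the plane, where an $\alpha$-dense set needs only about $\alpha^{-2}$ points, each of which excludes a region of area about $\delta$. In higher dimensions the same count is far less efficient than the grid of Example \ref{ex:grid}.

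\begin{prob}
Is $R_2(\alpha)=\alpha^{2-o(1)}$? Is $R_d(\alpha)/\alpha^2$ bounded for $d\geq3$?
\end{prob}

Proposition \ref{pr:generic} also leaves something open. It produces $K$ only as a retract up to homotopy, and it uses tight clusters of points. It would be interesting to realize every finite homotopy type exactly by configurations which have no ties and whose points are $c\alpha$-separated.

\end{document}
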